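# Over Oriented Graphs, Some First-Order Classifiers Need One Extra GNN Layer to Be Efficient, Unless Factoring Is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hauke and Wałęga showed that aggregate-combine-readout graph neural networks (ACR-GNNs) express first-order classifiers beyond the logic $\mathrm C^2$. Their networks may use arbitrary functions, but their examples need only polynomial-time ones. We determine how much harder such examples can be made.

For every $L\ge2$ and every pair of disjoint NP sets, we construct a first-order classifier that is expressible with $L$ layers over oriented graphs, that is, directed graphs without 2-cycles. If $L$ layers of polynomial-time functions express it over these graphs, then the two sets can be separated in polynomial time. For one choice of the sets, this gives a polynomial-time factoring algorithm. The bound is tight. With one extra layer, polynomial-time functions always suffice. No extra layer is needed for $L=1$, over undirected graphs, or over the class of all directed graphs. Finally, for each $L\geq 2$ the gap exists if and only if some two disjoint NP sets cannot be separated in polynomial time.

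## 1 Introduction

Message-passing graph neural networks (GNNs) (Gilmer et al. 2017) are usually analysed with two tools. The Weisfeiler–Leman (WL) algorithm determines which nodes they can tell apart (Morris et al. 2019; Xu et al. 2019). Logic describes the classifiers that a single network computes on graphs of all sizes.

Barceló et al. (2020) proved that, over undirected graphs, ACR-GNNs express all classifiers of the two-variable counting logic $\mathrm C^2$. They asked whether these networks express any other first-order (FO) classifier. Hauke and Wałęga (2025) showed that they do, using strict linear orders and an undirected encoding of them. A network cannot test transitivity directly, but it can count neighbours, and suitable counts force the edges to form a linear order.

In this line of work, the aggregation, combination, and readout functions of an ACR-GNN are arbitrary. The following results suggest that this freedom is harmless.

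1. The $\mathrm C^2$ classifiers of Barceló et al. need only sums and truncated ReLU.
2. The functions built by Hauke and Wałęga run in polynomial time. For linear orders, sums and ReLU suffice (Funk and Kojelis 2026).
3. A graph with given *stable* WL colours can be constructed in polynomial time (Otto 1997). Using this, Rosenbluth and Grohe (2025) showed that *recurrent* GNNs compute all computable WL-invariant functions on undirected graphs with polynomial overhead.

**The Problem.** An FO classifier is easy to evaluate on a given graph. A network of fixed depth, however, receives only counts, and these need not determine the graph. Call a network *efficient* if its functions run in time polynomial in the number of nodes. If an FO classifier is expressible with $L$ layers, is it expressible by an efficient network with $L$ layers?

**Contributions.** We answer this question over undirected, directed, and oriented graphs. The last class contains the graphs used in the directed separation of Hauke and Wałęga.

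- **Lower bound** (Theorems 14 and 16). For every $L\ge2$ and all disjoint NP sets $A_0,A_1$, we construct an FO classifier that is expressible with $L$ layers over oriented graphs. Any efficient $L$-layer network expressing it over these graphs yields a polynomial-time algorithm separating $A_0$ from $A_1$.
- **One extra layer suffices** (Theorem 4). Over oriented graphs, every FO classifier expressible with $L$ layers is efficiently expressible with $L+1$ layers.
- **Cases with no gap** (Theorem 18). No extra layer is needed for $L=1$, over undirected graphs, or over all directed graphs.
- **The assumption is necessary** (Theorem 20). For each $L\ge2$, the gap over oriented graphs exists exactly when some pair of disjoint NP sets is not separable in polynomial time.

In a linear order, the counts force every edge. In our graphs, they force all edges except some that must spell out a solution to an NP-complete problem. An FO formula checks this solution and reads one bit of it. All solutions agree on the bit, so the counts determine it. Yet the counts can be computed from the problem instance alone.

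The closest combinatorial result is that reconstructing a 3-coloured grid from its row and column counts is NP-hard (Dürr, Guiñez, and Matamala 2012). We need all reconstructions to have a form that FO can check, so we give a different reduction. It combines a gadget in the style of De Loera and Onn (2006) with the additivity argument of discrete tomography (Fishburn et al. 1991). Our upper bound adapts the splitting method of Baranyai (1975), Hilton (1984), and Nash-Williams (1987). Connections between logical definability and NP ∩ coNP go back to Gurevich (1984) and Mundici (1984).

## 2 Preliminaries

We use the setting of Hauke and Wałęga (2025), and write $[N]=\{1,\dots,N\}$.

**Graphs.** A directed graph of dimension $d$ is a triple $G=(V,E,\lambda)$, where $V$ is finite, $E\subseteq V\times V$ has no loops, and $\lambda:V\to\{0,1\}^d$. It is *undirected* if $E$ is symmetric, and *oriented* if $E$ never contains both $(u,w)$ and $(w,u)$. The in- and out-neighbourhoods of $v$ are $\overleftarrow N(v)$ and $\overrightarrow N(v)$.

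In an oriented graph, a pair $(u,w)$ of distinct nodes has *type* 1 if $(u,w)\in E$, type 2 if $(w,u)\in E$, and type 3 otherwise. If $(u,w)$ has type $a$, we write $\bar a$ for the type of $(w,u)$.

**GNN Node Classifiers.** An ACR-GNN with $L$ layers computes real vectors $h^0(v)=\lambda(v)$ and, for $t=1,\dots,L$,

$$
h^t(v)=\mathsf{comb}_t\Big(h^{t-1}(v),\ \overleftarrow{\mathsf{agg}}_t\{\!\!\{h^{t-1}(w)\}\!\!\}_{w\in\overleftarrow N(v)},\ \overrightarrow{\mathsf{agg}}_t\{\!\!\{h^{t-1}(w)\}\!\!\}_{w\in\overrightarrow N(v)},\ \mathsf{read}_t\{\!\!\{h^{t-1}(w)\}\!\!\}_{w\in V}\Big),
$$

where $\{\!\!\{\cdot\}\!\!\}$ denotes a multiset. It outputs $\mathsf{cls}(h^L(v))\in\{0,1\}$. All these functions are arbitrary.

The network is *efficient* over a class of graphs if its vectors are rational and each of its functions is computed by an algorithm that takes time polynomial in $n$ on every argument arising on an $n$-node graph of the class. Numbers are written in binary, and multisets as sorted lists.

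**Logical Node Classifiers.** An FO classifier is a formula $\varphi(x)$ over equality, $E$, and one unary predicate for each label bit. A network *expresses* $\varphi$ over a class if the two agree at every node of every graph in the class. Each fixed FO classifier can be evaluated in polynomial time.

**Disjoint NP Sets.** Disjoint sets $A_0,A_1\in\mathrm{NP}$ are *separable* if some polynomial-time algorithm outputs $b$ on every input from $A_b$, for $b\in\{0,1\}$. Its output on other inputs is unrestricted.

## 3 Rebuilding an Oriented Graph from WL Colours

In this section we describe the information available to $L$ layers. We then show that the information available to $L+1$ layers suffices to construct a graph which $L$ layers cannot distinguish from the input.

**Definition 1.** The *colours* of a node are $W^0(v)=\lambda(v)$ and

$$
W^{t+1}(v)=\Big(W^t(v),\ \{\!\!\{W^t(w)\}\!\!\}_{w\in\overleftarrow N(v)},\ \{\!\!\{W^t(w)\}\!\!\}_{w\in\overrightarrow N(v)}\Big).
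$$

The *table* of $G$ and the *$L$-view* of $v$ are

$$
T(G)=\{\!\!\{W^1(w)\}\!\!\}_{w\in V},\qquad \mathsf{view}_L(G,v)=\Big(W^L(v),\ \{\!\!\{W^{L-1}(w)\}\!\!\}_{w\in V}\Big).
$$

For fixed $L$, a view is a string whose length is at least $|V|$ and polynomial in $|V|$. The next lemma restates the usual connection between GNNs and WL.

**Lemma 2.** *Over any class of graphs, a classifier is expressible with $L$ layers if and only if its value is a function of the $L$-view. It is efficiently expressible with $L$ layers if and only if some algorithm computes this function in polynomial time on the views arising in the class.*

*Proof.* A colour contains all earlier colours of its node. So the $L$-view lists the colours of all nodes in all rounds $t<L$. Given a network, we compute for $t=0,\dots,L-1$ the vector belonging to each round-$t$ colour. The colour supplies the node's previous colour and the arguments of the aggregations, and the list supplies the argument of the readout. In the same way we obtain $h^L(v)$. Every function call made here also occurs in the run on $G$.

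Conversely, layer $t<L$ can store the string $W^t(v)$ as an integer, and layer $L$ can use its readout to store the whole view. All this takes polynomial time. We let $\mathsf{cls}$ be the given function of the view. ∎

**Lemma 3.** *Fix $L\ge1$. From $\mathsf{view}_{L+1}(G,v)$, where $G$ is oriented, one can compute in polynomial time an oriented graph $H$ with a node $v$ such that $\mathsf{view}_L(H,v)=\mathsf{view}_L(G,v)$. For $L=1$, the 1-view is enough.*

*Proof.* For $L=1$, create nodes with the listed labels, and join $v$ to arbitrary distinct nodes with the labels that $W^1(v)$ prescribes.

Let $L\ge2$. Create one node for each entry in the list of round-$L$ colours, and let $v$ be one of colour $W^L(v)$. We identify these nodes with those of $G$ by a colour-preserving bijection that respects $v$. Call the classes of $W^{L-2}$ *blocks*. Let $\mathcal P_0$ be the partition into classes of $W^{L-1}$, with $v$ split off as a singleton.

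For a block $J$, let $d_a(u,J)$ be the number of nodes $w\in J\setminus\{u\}$ such that $(u,w)$ has type $a$ in $G$. This number is determined by $W^{L-1}(u)$ and $|J|$. We may therefore write $d_a(P,J)$ for any nonempty subset $P$ of a part of $\mathcal P_0$.

A *plan* is a partition $\mathcal P$ refining $\mathcal P_0$, with nonnegative integers $e_a(P,Q)$ for all types $a$ and all $P,Q\in\mathcal P$, such that:

- **(P1)** $e_a(P,Q)=e_{\bar a}(Q,P)$, and $e_3(P,P)$ is even;
- **(P2)** $\sum_a e_a(P,Q)=|P|\,(|Q|-\delta_{PQ})$, where $\delta$ is the Kronecker delta;
- **(P3)** $\sum_{Q\subseteq J}e_a(P,Q)=|P|\,d_a(P,J)$ for every block $J$.

Counting the pairs of each type in $G$ gives a plan on $\mathcal P_0$. We can compute this plan. Indeed, $W^L(u)$ gives the number of partners of each type that $u$ has in each class of $W^{L-1}$. Summing gives the counts between these classes. The counts involving $v$ come from $W^L(v)$ and (P1), and the remaining ones follow by subtraction.

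Suppose that a plan has a part $P$ of size $p\ge2$. Choose $u\in P$ and put $P'=P\setminus\{u\}$. We seek nonnegative integers $g_a(Q)$, for $Q\in\mathcal P$, satisfying

$$
\sum_a g_a(Q)=|Q|-\delta_{PQ},\qquad \sum_{Q\subseteq J}g_a(Q)=d_a(P,J), \tag{1}
$$

$$
g_a(Q)\le e_a(P,Q)\ \ (Q\ne P),\qquad g_1(P)+g_2(P)\le e_1(P,P),\qquad g_3(P)\le \tfrac12e_3(P,P). \tag{2}
$$

This is a flow problem with integer data. Each part $Q$ supplies $|Q|-\delta_{PQ}$ units, and each pair $(a,J)$ demands $d_a(P,J)$ units. The value $g_a(Q)$ is the flow from $Q$ to $(a,J)$, where $J\supseteq Q$. The flows $g_1(P)$ and $g_2(P)$ first share an arc of capacity $e_1(P,P)$.

By (P1)–(P3) and $p\ge2$, the values $e_a(P,Q)/p$ form a fractional solution. Hence an integer solution exists and can be found in polynomial time.

Replace $P$ by $\{u\}$ and $P'$. For old parts $Q\ne P$, set

$$
e_a(\{u\},Q)=g_a(Q),\qquad e_a(P',Q)=e_a(P,Q)-g_a(Q).
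$$

Also set $e_a(\{u\},\{u\})=0$ and

$$
e_a(\{u\},P')=g_a(P),\qquad e_a(P',P')=e_a(P,P)-g_a(P)-g_{\bar a}(P).
$$

Define the reversed counts by (P1). The new numbers are nonnegative by (2), and they satisfy (P1). Condition (P2) follows from (1); for $(P',P')$ the sum is $p(p-1)-2(p-1)=(p-1)(p-2)$. Condition (P3) follows from (1) and the identities

$$
\begin{aligned}
e_a(P',\{u\})+e_a(P',P')&=e_a(P,P)-g_a(P),\\
e_a(Q,\{u\})+e_a(Q,P')&=e_a(Q,P)\qquad(Q\ne P).
\end{aligned}\tag{3}
$$

Thus we have a plan with one more part.

Repeat until all parts are singletons. By (P1) and (P2), the final plan describes an oriented graph $H$, to which we give the labels of $G$. By (P3), every node has the same numbers of in- and out-neighbours in each block in $H$ as in $G$. For $t\le L-2$, the classes of $W^t$ in $G$ are unions of blocks. Induction on $t$ therefore shows that every node has the same colour in both graphs in all rounds $t\le L-1$.

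Finally, the second identity in (3), with $Q=\{v\}$, shows that $v$ keeps its numbers of in- and out-neighbours in every part of $\mathcal P_0$. So $W^L(v)$ is also unchanged. ∎

**Theorem 4.** *Over oriented graphs, every FO classifier expressible with $L$ layers is efficiently expressible with $L+1$ layers.*

*Proof.* Given the $(L+1)$-view, construct $(H,v)$ by Lemma 3 and evaluate the classifier there. By Lemma 2, the result is correct and this algorithm gives an efficient network. ∎

## 4 Efficient Expressiveness Over Oriented Graphs

In this section we prove that the extra layer can be necessary. Fix disjoint sets $A_0,A_1\in\mathrm{NP}$. We will define a classifier, show that it is expressible in FO and with $L$ layers, and then prove the lower bound. Indices in $\{1,2,3\}$ are added modulo 3.

We begin with the constraint problem whose solutions our graphs will contain.

**Definition 5.** Let $X\subseteq[N]^3$ be a set of *cells*. A *line* is a triple with the symbol $*$ in one position, its *direction*, and elements of $[N]$ in the other two. A cell *lies on* a line if they agree in these two positions. Let $Y$ be the set of lines on which at least one cell lies.

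A *grid system* consists of $N$, $X$, a *root* $x^*\in X$, and a bit $\varepsilon(y)$ for each $y\in Y$. A *solution* is a map $z:X\to\{0,1\}$ such that every $y\in Y$ has exactly one cell $x$ with $z(x)=\varepsilon(y)$.

**Lemma 6.** *From a string $\sigma$ one can compute in polynomial time a grid system $S_\sigma$ such that, for $b\in\{0,1\}$, it has a solution with $z(x^*)=b$ if and only if $\sigma\in A_b$. Its parameter $N$ is at least $\max(3,|\sigma|)$ and is polynomially bounded in $|\sigma|$.*

*Proof.* The Cook–Levin construction gives a 3-CNF formula with a distinguished variable such that a satisfying assignment with value $b$ on this variable exists exactly when $\sigma\in A_b$.

Apply the standard reduction to three-dimensional matching (Garey and Johnson 1979, Theorem 3.2). It produces disjoint sets $U_1,U_2,U_3$ and triples from $U_1\times U_2\times U_3$, with every element in some triple. Its perfect matchings encode exactly the satisfying assignments, and each variable has a triple that belongs to a matching exactly when the variable is true. Let $t^*$ be such a triple for the distinguished variable.

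Number the triples and the elements by members of $[N]$, for a suitable $N\geq\max(3,|\sigma|)$. For each triple $t=(c_1,c_2,c_3)$, introduce the six cells

$$
(t,c_k,k),\qquad(t,c_k,k+1)\qquad(k=1,2,3).
$$

Each of the lines $(t,c_k,*)$ and $(t,*,k)$ has two cells, and we give it the bit 1. These six constraints say that, for some bit $\chi_t$,

$$
z(t,c_k,k)=\chi_t,\qquad z(t,c_k,k+1)=1-\chi_t\qquad(k=1,2,3).
$$

The remaining lines are $(*,c,k)$ and $(*,c,k+1)$ for $c\in U_k$. Give the former the bit 1 and the latter the bit 0. Both constraints say that exactly one triple $t$ containing $c$ has $\chi_t=1$. Hence solutions correspond to perfect matchings. The root is the cell $(t^*,c_1,1)$ of $t^*$. ∎

Next, we encode a solution by assigning a type to every pair in $X\times Y$.

**Definition 7.** Let $z:X\to\{0,1\}$. Let $x$ be a cell, let $y\in Y$ have direction $f$, and let $j<k$ be the other two positions.

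- If $x$ lies on $y$, put $\tau_z(x,y)=f+1$ when $z(x)=1$, and $\tau_z(x,y)=f+2$ when $z(x)=0$.
- If $x$ does not lie on $y$, put $\tau_z(x,y)=k$ when $x_k>y_k$, or when $x_k=y_k$ and $x_j<y_j$. Otherwise put $\tau_z(x,y)=j$.

The *counts* of an assignment $X\times Y\to\{1,2,3\}$ are the numbers $\deg_a(x)$ and $\deg_a(y)$ of pairs of type $a$ containing a given cell or line. The following lemma is the core of the construction.

**Lemma 8.** *Suppose that a grid system has a solution $z$.*

1. *The counts of $\tau_z$ are the same for all solutions, and can be computed in polynomial time from the system alone.*
2. *Every assignment with these counts equals $\tau_{z'}$ for some solution $z'$.*

*Proof.* Call $(x,y)$ *incident* if $x$ lies on $y$. The types of non-incident pairs do not depend on $z$.

A cell belongs to three incident pairs, one for each direction $f$. Their types are the three values of $f+1$ or the three values of $f+2$. In both cases each type occurs once. On a line with $n_y$ cells, the number of cells with $z(x)=1$ is 1 if $\varepsilon(y)=1$, and $n_y-1$ otherwise. This determines the counts of its incident pairs and proves Statement 1.

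For Statement 2, define

$$
p_a(x)=x_aN^{a-1},\qquad
q_a(y)=\begin{cases}y_aN^{a-1}&\text{if $a$ is not the direction of $y$},\\ 2N^3&\text{otherwise.}\end{cases}
$$

Let the *weight* of type $a$ at $(x,y)$ be $p_a(x)-q_a(y)$. The total weight of an assignment is

$$
\sum_{x,a}p_a(x)\deg_a(x)-\sum_{y,a}q_a(y)\deg_a(y),
$$

so it depends only on the counts.

Fix $(x,y)$, with $f,j,k$ as in Definition 7. Type $f$ has weight at most $-N^3$, whereas the other two weights exceed $-N^3$. The weight of $k$ minus the weight of $j$ is

$$
(x_k-y_k)N^{k-1}-(x_j-y_j)N^{j-1}.
$$

Since $|x_j-y_j|<N$, this vanishes exactly when the pair is incident. For a non-incident pair, its sign shows that $\tau_z(x,y)$ is the unique type of maximum weight. For an incident pair, the types of maximum weight are $f+1$ and $f+2$.

Thus $\tau_z$ chooses a type of maximum weight at every pair. An assignment $\tau'$ with the same counts has the same total weight, so it must do likewise. In particular, it agrees with $\tau_z$ on all non-incident pairs.

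The counts at a cell $x$ now imply that $\tau'$ uses each type once on the three incident pairs of $x$. It never uses type $f$ for the line of direction $f$. The only permutations of $\{1,2,3\}$ without fixed points are $f\mapsto f+1$ and $f\mapsto f+2$. Hence $\tau'=\tau_{z'}$ for some $z':X\to\{0,1\}$. The counts at each line show that $z'$ and $z$ have equally many 1s on it. So $z'$ is a solution. ∎

Our formula must also check that the grid system is $S_\sigma$ for some $\sigma$. For this, we store the computation that produced it.

**Lemma 9.** *There are an FO sentence $\theta$ and a polynomial-time map $\sigma\mapsto\mathfrak A_\sigma$ such that the finite models of $\theta$ are exactly the isomorphic copies of the relational structures $\mathfrak A_\sigma$. The domain of $\mathfrak A_\sigma$ is the set $[N]$ of $S_\sigma$, and its relations include:*

- *the natural order, $\mathsf{Cell}=X$, and $\mathsf{Root}=\{x^*\}$;*
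- *$\mathsf{Line}$, which contains $(f,1+\varepsilon(y),a,a')$ for each line $y$ with direction $f$ and numerical entries $a,a'$;*
- *$\mathsf{Diag}=\{(a,\dots,a):a\in[N]\}$, whose arity $r$ is the maximum arity in the vocabulary.*

*Proof.* We use the construction from the proof of Fagin's theorem (Libkin 2004, Chapter 9). Two unary relations store the positions and bits of $\sigma$. A fixed deterministic machine computes $S_\sigma$, checks that the domain has size $N$, and writes the characteristic vectors of $\mathsf{Cell}$, $\mathsf{Root}$, and $\mathsf{Line}$. Further relations store its run, with times and tape positions indexed by tuples over $[N]$.

The sentence $\theta$ states the order axioms and the definition of $\mathsf{Diag}$. It also states that the run starts correctly, follows the transition function, accepts, and produces the three stored relations. By determinism, each $\sigma$ gives exactly one model up to isomorphism. ∎

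**Definition 10.** For a solution $z$ of $S_\sigma$, the oriented graph $G(\sigma,z)$ has the following nodes, with one-hot labels:

- a *record* $(R,\mathbf a)$, labelled $R$, for every relation $R$ of $\mathfrak A_\sigma$ and tuple $\mathbf a\in R$;
- a *ruler node* $(j,b)$, labelled $D_j$, for every $j\in[r]$ and $b\in[N]$.

There is an edge from $(R,\mathbf a)$ to $(j,b)$ if $j$ is at most the arity of $R$ and $b\le a_j$. The pair formed by the $\mathsf{Cell}$ record of $x$ and the $\mathsf{Line}$ record of $y$ has type $\tau_z(x,y)$. There are no other edges.

Let $\mathcal K$ be the class of graphs isomorphic to some $G(\sigma,z)$ with $z(x^*)=1$.

All lines receive the same label. This matters, since labels showing their directions would reveal $z$ in the table.

**Proposition 11.** *The class $\mathcal K$ is FO-definable. Moreover, $G(\sigma,z)\in\mathcal K$ if and only if $z(x^*)=1$.*

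*Proof.* For a record $u$, let $D_j(u)$ be its set of out-neighbours labelled $D_j$. Inclusion and equality between such sets are FO-definable. Take the conjunction of the following conditions.

1. Labels are one-hot and the graph is oriented. Every edge goes from a record to a ruler node, or joins a $\mathsf{Cell}$ record and a $\mathsf{Line}$ record.
2. The $\mathsf{Diag}$ records form a nonempty linear order under strict inclusion of their sets $D_1(u)$. For each $j$, the set $D_j(u)$ is a singleton at the first of them, gains exactly one node and loses none at each step, and contains all $D_j$-labelled nodes at the last.
3. For a record $u$ labelled $R$, the set $D_j(u)$ is empty if $j$ exceeds the arity of $R$. Otherwise it equals $D_j(a_j)$ for some $\mathsf{Diag}$ record $a_j$. Distinct records with the same label give distinct tuples $(a_j)_j$.
4. The structure that these tuples define on the $\mathsf{Diag}$ records satisfies $\theta$, and its order is the one from Condition 2.
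5. Non-incident pairs have the types in Definition 7. For each cell, either all three incident pairs have type $f+1$ or all have type $f+2$, where $f$ is the direction of the line in the pair. This defines $z$, and each line $y$ has exactly one cell with $z(x)=\varepsilon(y)$.

Each condition is first-order; Condition 5 needs only order comparisons between coordinates. Condition 2 identifies the $\mathsf{Diag}$ records with some $[N]$ and the ruler nodes with $[r]\times[N]$. Conditions 3 and 4 then identify the records and their ruler edges with those built from some $\mathfrak A_\sigma$. Condition 5 fixes the remaining edges.

The models are therefore exactly the copies of the graphs $G(\sigma,z)$. The formulas recover $x^*$ and $z$ from such a graph, so we can add the condition $z(x^*)=1$. ∎

**Proposition 12.** *Suppose that $S_\sigma$ has a solution $z$.*

1. *The table $T_\sigma=T(G(\sigma,z))$ does not depend on $z$, and can be computed from $\sigma$ in polynomial time.*
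2. *Every oriented graph with table $T_\sigma$ is isomorphic to $G(\sigma,z')$ for some solution $z'$.*

*Consequently, if an oriented graph has the same table as a member of $\mathcal K$, then it belongs to $\mathcal K$.*

*Proof.* The nodes and the ruler edges depend only on $\mathfrak A_\sigma$. The other edges affect the table only through the counts of $\tau_z$. So Statement 1 follows from Lemma 8.

Let $H$ be oriented with table $T_\sigma$. Identify its nodes with those of $G(\sigma,z)$ by a bijection preserving $W^1$. The colours show that its edges obey Condition 1 in the preceding proof.

Fix $j$. A record with $j$th entry $a_j$ has exactly $a_j$ out-neighbours $(j,b)$ in $H$. The sum of their indices $b$ is at least $1+\dots+a_j$, with equality only if they are $(j,1),\dots,(j,a_j)$. Summing over all records gives $\sum_b b\,|\overleftarrow N(j,b)|$, which is the same in both graphs. Equality holds for every record in $G(\sigma,z)$, and so it does in $H$. Hence the ruler edges of the two graphs coincide.

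Since $H$ is oriented, its remaining edges assign types to $X\times Y$. The table gives the counts for types 1 and 2, and these determine the counts for type 3. Lemma 8 now proves Statement 2.

Finally, if $z(x^*)=1$, then $\sigma\in A_1$, and hence $\sigma\notin A_0$. By Lemma 6, every solution $z'$ has $z'(x^*)=1$. ∎

Two layers can collect the table. To obtain a classifier for an arbitrary $L\ge2$, we delay the arrival of the labels by $m=L-2$ rounds. Let $d$ be the dimension of the graphs in $\mathcal K$. We use one further label bit, and call a node *marked* if this bit is 1.

**Definition 13.** For a node $u$, let $\mu(u)\in\{0,1\}^d$ be the bitwise OR of the first $d$ label bits of $u_m$, taken over all directed walks $u=u_0,u_1,\dots,u_m$ in which $u_1,\dots,u_m$ are marked. The *core* of a graph is the subgraph induced by the unmarked nodes with $\mu(u)\ne0$, relabelled by $\mu$. The classifier $\varphi_L(x)$ accepts a node if the core of its graph belongs to $\mathcal K$.

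**Theorem 14.** *The classifier $\varphi_L$ is FO-definable. Over oriented graphs, it is expressible by an ACR-GNN with $L$ layers.*

*Proof.* The core and its labels are FO-definable, so the first claim follows from Proposition 11.

In each of the first $m$ layers, a node keeps its mark and replaces its other $d$ bits by the OR of those bits over its marked out-neighbours. This computes $\mu$. In layer $m+1$, each core node computes its colour $W^1$ within the core. The readout of layer $m+2$ collects the table of the core. The network accepts if this is the table of a member of $\mathcal K$. The core is oriented, so this is correct by Proposition 12. ∎

It remains to find inputs on which $L$ layers learn nothing beyond the table of the core.

**Lemma 15.** *Every oriented graph $G$ of dimension $d$ with nonzero labels is the core of an oriented graph $\widehat G$ with a node $o$ such that $\mathsf{view}_L(\widehat G,o)$ is computable from $T(G)$ in polynomial time.*

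*Proof.* Let $G=(V,E,\lambda)$ have $n$ nodes. We first extend it to a graph $G^+$ in which all in- and out-degrees are $n$.

A node $u$ lacks $n-|\overrightarrow N(u)|$ outgoing edges and $n-|\overleftarrow N(u)|$ incoming edges. Both kinds of deficit total $n^2-|E|$, so we can pair them off. For each pair, consisting of a missing edge out of $u$ and a missing edge into $w$, add a fresh regular tournament on $2n+1$ nodes with zero labels. Delete one of its edges $(a,b)$, and add $(u,b)$ and $(a,w)$. The resulting graph $G^+$ is oriented and has the required degrees.

The table $T(G^+)$ can be computed from $T(G)$. Each old node gains zero-labelled neighbours up to degree $n$. Each missing edge at a node with label $\ell$ produces one new node with exactly one nonzero neighbour, labelled $\ell$, on the corresponding side. The other new nodes have only zero-labelled neighbours.

Write $\lambda^+$ for the labelling of $G^+$, and leave its nodes unmarked. To each node $u=u_0$, attach a directed path $u_0,u_1,\dots,u_m$ with new marked nodes $u_1,\dots,u_m$. Put $\lambda^+(u)$ in the first $d$ bits of $u_m$, and zeros in the first $d$ bits of $u_i$ for $i<m$. For $m=0$, this changes nothing. Finally, add an isolated node $o$ with zero label. This is $\widehat G$, and its core is $G$.

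We claim that, for $t\le m$, the colour $W^t(u_i)$ depends only on $n$, $t$, $i$, and $\lambda^+(u)$, and that it does not depend on $\lambda^+(u)$ if $t+i<m$. This holds for $t=0$.

Suppose that it holds for some $t<m$. The colour $W^{t+1}(u_i)$ is formed from the round-$t$ colours of $u_i$ and its neighbours on the path. If $i=0$, it also involves $n$ in-neighbours and $n$ out-neighbours from $G^+$. These all have one fixed round-$t$ colour, because $t<m$. This proves the first part of the claim for $t+1$. If $t+1+i<m$, none of the path colours involved depends on $\lambda^+(u)$, which proves the second part.

Apply one more round. For $i\ge1$, the colour $W^{m+1}(u_i)$ is determined by $n$, $i$, and $\lambda^+(u)$. The colour $W^{m+1}(u_0)$ is determined by the round-1 colour of $u$ in $G^+$. The same recursion therefore computes the multiset of round-$(L-1)$ colours of $\widehat G$ from $T(G^+)$ in polynomial time. Since $o$ is isolated, $W^L(o)$ is a constant. ∎

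**Theorem 16.** *Let $L\ge2$. If an efficient ACR-GNN with $L$ layers expresses $\varphi_L$ over oriented graphs, then $A_0$ and $A_1$ are separable.*

*Proof.* On input $\sigma$, run the algorithm of Proposition 12 to obtain a table. Convert it to an $L$-view by Lemma 15, and evaluate the network on this view by Lemma 2.

Suppose that $\sigma\in A_b$. By Lemma 6, there is a solution $z$ with $z(x^*)=b$. The computed view is that of a node in an oriented graph with core $G(\sigma,z)$, although the algorithm never constructs this graph. By Proposition 11, the output is $b$.

On $A_0\cup A_1$ the running time is bounded by a polynomial. On other inputs, we stop and output 0 if this bound is exceeded. ∎

**Corollary 17.** *Suppose that integers cannot be factored in deterministic polynomial time. For every $L\ge2$ there is an FO classifier which, over oriented graphs, is expressible with $L$ layers and efficiently expressible with $L+1$ layers, but is not efficiently expressible with $L$ layers.*

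*Proof.* Let $A_1$ contain the pairs $(M,k)$ such that $M\ge2$ has a prime factor at most $k$, and let $A_0$ contain the other pairs with $M\ge2$. Both sets are in NP, with the prime factorisation as certificate. A separating algorithm would factor integers by binary search. Apply Theorems 4, 14, and 16. ∎

## 5 Efficient Expressiveness Over Directed and Undirected Graphs

Hauke and Wałęga transfer their separation to undirected graphs by replacing edges with gadgets. In this section we show that our lower bound has no such counterpart. It also disappears over the class of all directed graphs, where a classifier must agree on more graphs with the same view in order to be expressible. Both facts follow from classical factor theory.

**Theorem 18.** *Over undirected graphs, and over all directed graphs, every FO classifier expressible with $L$ layers is efficiently expressible with $L$ layers. Over oriented graphs, this holds for $L=1$.*

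*Proof.* By Lemma 2, it suffices to construct in polynomial time a graph of the class with a given $L$-view. For $L=1$, join $v$ to nodes with the prescribed labels, as in Lemma 3. In the directed case, choose its in- and out-neighbours independently.

Let $L\ge2$. Create the nodes from the list of round-$(L-1)$ colours, and choose $v$ of the appropriate colour. For each $u\ne v$, prescribe its numbers of neighbours in the classes of $W^{L-2}$. For $v$, prescribe its numbers of neighbours in the classes of $W^{L-1}$. In the directed case, prescribe in- and out-neighbours separately. The view supplies all these numbers. By the induction at the end of Lemma 3, any graph meeting them has the required view.

Each possible edge contributes to exactly two prescribed numbers, one at each endpoint. Form an auxiliary graph with one vertex for each prescribed number and one edge for each possible edge. We need a subgraph of it with prescribed degrees. One exists, since the view comes from a graph. It can be found in polynomial time by reduction to perfect matching (Lovász and Plummer 1986, Chapter 10). ∎

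For oriented graphs, this argument fails because it cannot prevent the choice of both $(u,w)$ and $(w,u)$. The lower bound returns over all directed graphs once a network can detect such pairs. Consider *four-way* networks, which aggregate separately over mutual neighbours, in-neighbours only, out-neighbours only, and non-neighbours. These are the four sets in the WL algorithm that Hauke and Wałęga use to characterise $\mathrm C^2$ over directed graphs.

**Corollary 19.** *Let $L\ge2$. Over all directed graphs, the FO classifier $\varphi_L(x)\wedge\neg\exists x\exists y\,(E(x,y)\wedge E(y,x))$ is expressible by a four-way network with $L$ layers. If an efficient such network expresses it, then $A_0$ and $A_1$ are separable.*

*Proof.* The first layer flags nodes with a mutual neighbour, and the last readout rejects if any node is flagged. Otherwise the network acts as in Theorem 14.

On oriented graphs, there are no mutual neighbours, and the multiset over non-neighbours is obtained from the global one by subtraction. A four-way network can therefore be evaluated from the $L$-view as in Lemma 2. The proof of Theorem 16 then applies. ∎

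## 6 Impact on Computational Complexity

Corollary 17 is conditional. We now identify exactly the assumption that the gap requires.

**Theorem 20.** *For each $L\ge2$, the following are equivalent.*

1. *Over oriented graphs, every FO classifier expressible with $L$ layers is efficiently expressible with $L$ layers.*
2. *Every two disjoint NP sets are separable.*

*Proof.* Statement 1 implies Statement 2 by Theorems 14 and 16.

Conversely, let $\varphi$ be an FO classifier expressible with $L$ layers. Let $B_b$ be the set of $L$-views of nodes in oriented graphs at which $\varphi$ has value $b$. A view has an entry for every node, so the graph is a certificate of polynomial size, and $B_b\in\mathrm{NP}$. By Lemma 2, the sets $B_0$ and $B_1$ are disjoint, and an algorithm separating them gives an efficient $L$-layer network. ∎

Thus the gap exists if $\mathrm P\ne\mathrm{NP}\cap\mathrm{coNP}$. It also exists if $\mathrm P\ne\mathrm{UP}$, since this implies the existence of an inseparable pair (Grollmann and Selman 1988). On the other hand, proving the gap unconditionally would prove $\mathrm P\ne\mathrm{NP}$.

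The lower bound also has a form for families with one network per graph size, a setting studied by Grohe (2024).

**Corollary 21.** *Let $L\ge2$. Suppose that, for each $n$, some $L$-layer ACR-GNN agrees with $\varphi_L$ on all $n$-node oriented graphs, and that its functions are computed on the arguments arising there by circuits of size polynomial in $n$. Then circuits of polynomial size separate $A_0$ from $A_1$.*

*Proof.* For inputs $\sigma$ of a given length, the views constructed in Theorem 16 have polynomially bounded numbers of nodes. Hardwire the networks for all these sizes, and select the one indicated by the view. ∎

The hypothesis covers sum aggregation and readout with ReLU networks of polynomial size whose rational weights have polynomial bit length. Unless factoring has circuits of polynomial size, no $L$-layer family of this kind expresses the classifier of Corollary 17 over oriented graphs.

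## 7 Conclusions

Hauke and Wałęga showed that neighbour counts can force first-order structure which $\mathrm C^2$ cannot define. We have shown that, over oriented graphs, such counts can force a solution to an NP-complete problem while carrying only the instance. If some disjoint NP sets are inseparable, then for every $L\ge2$ there is an FO classifier that is expressible with $L$ layers but needs $L+1$ layers to be expressed efficiently. The gap is never larger than one layer, and the assumption is necessary.

Our upper bound solves a sequence of flow problems. We leave open whether, over oriented graphs, finitely many extra layers always allow the functions to be computed by constant-depth threshold circuits of polynomial size.
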